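# Fitting Gaussian and Elliptical Families to Log-Concave Densities: No Spurious Local Minima for the Jensen–Shannon Divergence and Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the minimization of a bounded $f$-divergence between a log-concave target and a member of a Gaussian or light-tailed elliptical family is studied. For a class of divergences that includes the Jensen–Shannon divergence and the total variation, every local minimizer that overlaps the target is shown to be global. No symmetry, smoothness, or strong log-concavity of the target is assumed. The class is described by the convexity of a function of one variable, and this condition is shown to be necessary and sufficient for the sublevel sets of all such problems to be connected. For the Jensen–Shannon divergence and the Gaussian family, exactly one stationary point exists. The central tool is a weighted Poincaré inequality with optimal constant that requires no symmetry. These results are then applied to adversarial training, variational inference, and robust estimation. In particular, the minimum covariance determinant functional and the biweight S-functional are shown to be unique at every strictly log-concave distribution.

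## I. Introduction

Approximating a density by a Gaussian through the minimization of an $f$-divergence [1] is a basic step in variational inference [2], [3], adversarial training [4], [5], and minimum distance estimation [6], [7]. The minimization is carried out by local methods. Hence, it is important to know whether a local minimizer can fail to be global.

For log-concave targets, the answer is known for the relative entropy. In one order of the arguments, it is minimized by matching moments. In the other order, it is convex in suitable parameters [8], [9]. This argument is unavailable for the Jensen–Shannon divergence and the total variation, which are bounded and hence not convex even in the mean. For Rényi divergences, algorithms that decrease the objective are given in [10], and jumps of the optimal Gaussian are exhibited in [11]. For general $f$-divergences, symmetries of the target are known to produce stationary points, but their global optimality has been obtained only under further conditions on the divergence [12], [13]. It appears to have been unknown whether the Jensen–Shannon divergence or the total variation can have spurious local minima over the Gaussian family when the target is log-concave. The present work shows that they cannot.

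### A. Local Minima of Bounded Divergences

Minimizing a bounded $f$-divergence is equivalent to maximizing an integral, referred to as the *affinity*. Theorem 2 shows that, under one condition on $f$, the affinity maximized over the location is log-concave along the geodesics of the positive definite cone, and that local optima are global. Theorem 3 establishes uniqueness. Theorem 4 shows that the condition on $f$ is exact, and Theorem 5 shows that it cannot be dropped even for the Gaussian family.

The closest earlier results belong to convex geometry. The (B)-theorem in [14] implies the geodesic log-concavity of the integral of an even log-concave function against a centered Gaussian. In [15], it is extended to rotationally invariant measures by means of a weighted Poincaré inequality for odd functions. These results cover Hellinger divergences and symmetric targets. With a fixed center and without symmetry, the (B)-theorem is false [16].

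The second-variation argument used below follows the scheme of [14], [15]. Two obstacles remain. First, the target has no center of symmetry. Second, for the Jensen–Shannon divergence and the total variation, the integrand does not factor into a function of the target and a function of the approximation, and thus the weight that appears is not radial. Both obstacles are removed by the inequality in Theorem 1.

### B. Machine Learning and Robust Estimation

Corollary 1 shows that the original adversarial objective of [4], with an optimal discriminator and an affine Gaussian generator, has a single stationary distribution for every log-concave data distribution. Corollary 2 extends the recovery guarantees of [12], [13] to the divergences covered by Theorem 3.

The same results apply to high-breakdown estimators of location and scatter [18]. Geodesic convexity is a standard tool for M-estimators of scatter, see for instance [17], but it does not hold for the bounded losses used by these estimators. The uniqueness of their population versions is known for unimodal elliptical distributions [19], [20] and, for S-functionals, under invariance to permutations and sign changes [21]. It is an assumption in the general asymptotic theory of [22]. Corollary 3 proves it for every strictly log-concave distribution.

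### C. Organization of the Paper

Section II introduces the targets, the families, and the divergences. Section III states the main results, and Section IV examines the necessity of the condition on the divergence. Section V contains the applications, and Section VI closes the paper. The longer proofs are collected in the appendices.

## II. Preliminaries

This section fixes the notation and rewrites the minimization of a bounded divergence as the maximization of an affinity.

### A. Notation

The Euclidean and Frobenius norms are denoted by $|\cdot|$. The letters $c$ and $C$ denote positive constants that may change from line to line. The set of positive definite $d\times d$ matrices is denoted by $\mathcal S$. A *geodesic* is a curve
$$\Sigma_t=L\,e^{-2tB}L^\top,\tag{1}$$
with $L$ invertible and $B$ symmetric. Any $\Sigma_0,\Sigma_1\in\mathcal S$ are joined by exactly one geodesic, and congruences map geodesics to geodesics [24, Chapter 6]. The function $\log\det$ is affine along geodesics.

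Throughout, $\mathcal C$ is a nonempty, relatively closed subset of $\mathcal S$ that contains the geodesic segment between any two of its elements. Examples are $\mathcal S$, the diagonal matrices, and the matrices with a given determinant. For $m\in\mathbb R^d$ and $\Sigma\in\mathcal S$, let
$$u_{m,\Sigma}(x)\triangleq\tfrac12(x-m)^\top\Sigma^{-1}(x-m),\qquad s_\Sigma\triangleq\tfrac12\log\det\Sigma .$$

### B. Targets and Elliptical Families

**Definition 1 (Log-Concave Target).** A target is a function $p=e^{-V}$, where $V:\mathbb R^d\to(-\infty,+\infty]$ is convex and lower semicontinuous, and $0<\int p<+\infty$.

The target need not be normalized, as is usual in variational inference. Every target satisfies $V(x)\ge c|x|-C$.

**Definition 2 (Light-Tailed Elliptical Family).** Let $W:[0,+\infty)\to(-\infty,+\infty]$ be convex, nondecreasing, and lower semicontinuous, with $\int e^{-W(|x|^2/2)}\mathrm dx=1$. The family generated by $W$ consists of the densities
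$$q_{m,\Sigma}(x)\triangleq\exp\big(-W(u_{m,\Sigma}(x))-s_\Sigma\big).$$

The Gaussian family corresponds to $W(u)=u+\frac d2\log 2\pi$. The exponential power densities with exponent at least two and the uniform densities on ellipsoids are also included. The function $W$ is extended to $u<0$ by its right tangent at zero, and $u_{\max}\triangleq\sup\{u:W(u)<+\infty\}>0$. Since $W$ is not constant, $W(u)\ge cu-C$.

### C. Bounded Divergences

Let $f:(0,+\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. The divergence $D_f(p\|q)\triangleq\int q\,f(p/q)$ is said to be *bounded* if $f(0)\triangleq\lim_{r\to0}f(r)$ and $f'(\infty)\triangleq\lim_{r\to\infty}f(r)/r$ are finite. In this case, let
$$M(p,q)\triangleq f(0)\,q+f'(\infty)\,p-q\,f(p/q).$$
The function $M$ is positive, concave, homogeneous of degree one, and nondecreasing in each argument. It extends continuously by zero to the axes. Hence,
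$$D_f(p\|q_{m,\Sigma})=f(0)+f'(\infty)\int p-\mathsf A(m,\Sigma),\qquad \mathsf A(m,\Sigma)\triangleq\int M(p,q_{m,\Sigma})\,\mathrm dx .$$
The function $\mathsf A$ is the affinity, and $\mathsf A^\star(\Sigma)\triangleq\sup_m\mathsf A(m,\Sigma)$. The condition $\mathsf A(m,\Sigma)>0$ means that the supports of $p$ and $q_{m,\Sigma}$ overlap. It holds whenever $m$ is interior to the support of $p$, and it always holds for the Gaussian family.

Consider the function
$$\psi(t)\triangleq-\log M(e^{-t},1),$$
which is nondecreasing and $1$-Lipschitz. By homogeneity,
$$M(e^{-V},e^{-U})=\exp\big(-U-\psi(V-U)\big).\tag{2}$$

**Definition 3 (Admissible and Regular Divergences).** A bounded divergence is *admissible* if $\psi$ is convex. It is *regular* if, in addition, $\psi$ is differentiable with $0<\psi'<1$.

The following lemma shows that the usual bounded divergences are admissible.

**Lemma 1.** The total variation is admissible. The Hellinger divergences of order $\alpha\in(0,1)$, the Le Cam divergence, and the Jensen–Shannon divergence are regular.

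*Proof:* Up to positive factors, the first three have $M(r,1)$ equal to $\min\{r,1\}$, $r^\alpha$, and $r/(1+r)$. Up to additive constants, $\psi(t)$ is then $\max\{t,0\}$, $\alpha t$, and $\log(1+e^t)$.

For the Jensen–Shannon divergence, $M(r,1)$ is proportional to $P+Q$, with $P=r\log(1+1/r)$ and $Q=\log(1+r)$. At $r=e^{-t}$, differentiation yields
$$\psi'=\frac{P}{P+Q},\qquad \psi''=\frac{rPQ}{(1+r)(P+Q)^2}\Big(\frac1P+\frac1Q-1-\frac1r\Big).$$
The last factor is nonnegative because $P\le1$ and $Q\le r$. ∎

Since $M$ vanishes on the axes, $\psi(t)\to+\infty$ as $t\to+\infty$, and $\psi(t)-t\to+\infty$ as $t\to-\infty$. Thus, a convex $\psi$ has a supporting line with slope $\alpha\in(0,1)$, which implies
$$M(p,q)\le C\,p^\alpha q^{1-\alpha}.\tag{3}$$

**Lemma 2.** For an admissible divergence, $\mathsf A$ is continuous, and $\{\mathsf A\ge\delta\}$ is a compact subset of $\mathbb R^d\times\mathcal S$ for every $\delta>0$.

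*Proof:* Continuity follows from (3) and dominated convergence. For every measurable set $\mathcal E$, Hölder's inequality gives
$$\mathsf A(m,\Sigma)\le C\Big(\int_{\mathcal E}q_{m,\Sigma}\Big)^{1-\alpha}+C\Big(\int_{\mathcal E^c}p\Big)^{\alpha}.$$
Consider a sequence of parameters that leaves every compact set. Along a subsequence, the largest eigenvalue of $\Sigma$ diverges, or it stays bounded while $|m|$ diverges, or the smallest eigenvalue tends to zero. In the first two cases, let $\mathcal E$ be a large ball. In the third, let $\mathcal E^c$ be a thin slab centered at $m$ and orthogonal to the corresponding eigenvector. The first term tends to zero, and the second is arbitrarily small. ∎

## III. Main Results

This section presents the weighted Poincaré inequality and its two consequences: the absence of spurious local minima and the uniqueness of the minimizer.

### A. A Weighted Poincaré Inequality

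The weight in the following theorem is the curvature of a paraboloid that supports the potential globally.

**Theorem 1.** Let $\Phi:\mathbb R^d\to\mathbb R$ be continuously differentiable, and let $a:\mathbb R^d\to[0,+\infty)$ be continuous, such that for all $x,x'\in\mathbb R^d$,
$$\Phi(x')\ge\Phi(x)+\nabla\Phi(x)\cdot(x'-x)+\frac{a(x)}2|x'-x|^2 .\tag{4}$$
Then, every continuously differentiable $h$ with $\int a(1+h^2)e^{-\Phi}<+\infty$ and $\int a\,h\,e^{-\Phi}=0$ satisfies
$$\int a\,h^2e^{-\Phi}\,\mathrm dx\le\int|\nabla h|^2e^{-\Phi}\,\mathrm dx .\tag{5}$$

*Proof:* See Appendix A. ∎

For constant $a$, Theorem 1 is the classical Poincaré inequality for strongly log-concave measures [25], and its constant is attained by Gaussians. The inequality in [15] requires an even measure, an odd function $h$, and a radial weight, although it allows heavier tails than (4).

### B. Absence of Spurious Local Minima

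The following theorem is the main result of this work.

**Theorem 2.** Consider an admissible divergence, a log-concave target, and a light-tailed elliptical family. Then:

*(i)* The function $\mathsf A(\cdot,\Sigma)$ is log-concave for every $\Sigma$, and $\log\mathsf A^\star$ is concave along every geodesic.

*(ii)* Every local minimizer of $D_f(p\|q_{m,\Sigma})$ on $\mathbb R^d\times\mathcal C$ at which $\mathsf A>0$ is a global minimizer on $\mathbb R^d\times\mathcal C$.

*(iii)* For every real $\delta$, the set $\{(m,\Sigma)\in\mathbb R^d\times\mathcal C:D_f(p\|q_{m,\Sigma})\le\delta\}$ is connected.

*Proof:* See Appendix B. ∎

Theorem 2 shows that optimizing the location can replace the symmetry assumed in [14], [15]. For instance, take the uniform densities on ellipsoids, the Hellinger divergence of order $\frac12$, and the target $p^2$. It follows that, among the ellipsoids of a given volume, every local maximizer of the mass under $p$ is global, provided that its mass is positive. For symmetric convex bodies, this is the maximal intersection problem of [23].

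### C. Uniqueness

Suppose that $\mathsf A$ is continuously differentiable. A point $(m,\Sigma_0)\in\mathbb R^d\times\mathcal C$ with $\mathsf A>0$ is said to be *stationary* if $\nabla_m\mathsf A=0$ at that point and the derivative of $\mathsf A(m,\Sigma_t)$ at $t=0$ is nonpositive along every geodesic to a point of $\mathcal C$. When $\mathcal C=\mathcal S$, this means that the gradient vanishes.

**Theorem 3.** Consider a regular divergence, a log-concave target, and a family for which $W$ is differentiable and strictly increasing on $[0,u_{\max})$. Assume that one of the following holds:

*(a)* $u_{\max}=+\infty$; or

*(b)* $V$ is not equal to a finite constant on any segment of positive length.

Then, $D_f(p\|q_{m,\Sigma})$ has exactly one minimizer on $\mathbb R^d\times\mathcal C$. If $\mathsf A$ is continuously differentiable, this minimizer is the only stationary point.

*Proof:* See Appendix C. ∎

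The Gaussian family satisfies *(a)*. For this family and a regular divergence, $\mathsf A$ is continuously differentiable by (2), (3), and dominated convergence. Hence, no further assumption on the target is needed.

Regularity cannot be removed from Theorem 3. If $p$ is twice a Gaussian density, every Gaussian density below $p$ minimizes the total variation.

## IV. Necessity of the Condition on the Divergence

The following theorem shows that Definition 3 identifies exactly the divergences whose sublevel sets are always connected.

**Theorem 4.** For a bounded divergence, the following statements are equivalent:

*(i)* The divergence is admissible.

*(ii)* For every dimension, every log-concave target, and every light-tailed elliptical family, all sublevel sets of $(m,\Sigma)\mapsto D_f(p\|q_{m,\Sigma})$ are connected.

*Proof:* See Appendix D. ∎

The proof of necessity uses unnormalized targets and uniform densities on ellipsoids. The next theorem shows that spurious local minima also occur with a normalized target and the Gaussian family.

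**Theorem 5.** For every sufficiently large $d$, there exist $c_1,c_2>0$ such that the following holds. If $p$ is the uniform density on $[-1,1]^d$ and
$$f(r)=c_1(1-r^{1/3})+c_2(1-r^{2/3}),$$
then $D_f(p\|q_{m,\Sigma})$ has a local minimizer over the Gaussian family that is not global.

*Proof:* See Appendix E. ∎

Thus, the sum of two objectives, each with a single stationary point, can have a spurious local minimum. The log-concavity of the target alone does not suffice.

## V. Applications to Machine Learning

### A. Adversarial Training and Variational Inference

With an optimal discriminator, the objective in [4] is an increasing affine function of the Jensen–Shannon divergence. An invertible affine generator with Gaussian input produces the Gaussian family. The following corollary describes this setting.

**Corollary 1.** Let $p$ be a log-concave probability density. Over the Gaussian family, every local minimizer of the total variation is global, and the Jensen–Shannon divergence has exactly one stationary point. This point is the only Gaussian $q$ that has the same mean and covariance as the density proportional to $q\log(1+p/q)$. Every sequence of Gaussians along which the Jensen–Shannon divergence does not increase and its gradient tends to zero converges to $q$.

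*Proof:* The first claims follow from Lemma 1 and Theorems 2 and 3. The gradient of $\mathsf A$ is proportional to $\int q\log(1+p/q)\,\nabla_{m,\Sigma}\log q$, which yields the moment conditions. By Lemma 2, the sequence stays in a compact set, and all its limit points are stationary. ∎

Uniqueness also implies that symmetries of the target are inherited by its approximation.

**Corollary 2.** Under the assumptions of Theorem 3 with $\mathcal C=\mathcal S$, let $(m,\Sigma)$ be the minimizer. If $p$ is symmetric about a point, then $m$ is the mean of the normalized target. If $p$ is elliptically symmetric, then $\Sigma$ is also proportional to its covariance matrix.

*Proof:* An affine bijection that preserves $p$ has unit Jacobian and preserves the divergence. Hence, it preserves the unique minimizer. ∎

### B. Robust Estimation of Location and Scatter

Let $p$ be a probability density and $\gamma\in(0,1)$. The *biweight S-functional* minimizes $\det\Sigma$ subject to
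$$\int\big(1-u_{m,\Sigma}(x)/r\big)_+^3\,p(x)\,\mathrm dx\ge\gamma,\tag{6}$$
for a given $r>0$.

A *trimming* is a measurable function $\chi:\mathbb R^d\to[0,1]$ with $\int\chi p=\gamma$. The mean and covariance of $\chi p/\gamma$ are denoted by $m_\chi$ and $\Sigma_\chi$. The *minimum covariance determinant* (MCD) functional is the pair $(m_\chi,\Sigma_\chi)$ of a trimming that minimizes $\det\Sigma_\chi$.

A trimming is *self-consistent* if it is, $p$-almost everywhere, the indicator of $\{u_{m_\chi,\Sigma_\chi}\le r\}$ for some $r$. These trimmings are the fixed points of the concentration step in [26]. It is shown in [22] that minimizing trimmings exist and are self-consistent.

**Corollary 3.** Let $p=e^{-V}$ be a log-concave probability density that satisfies *(b)* in Theorem 3, for instance a strictly log-concave one. Then, the biweight S-functional has at most one value. Moreover, all self-consistent trimmings have the same mean and covariance, and thus the MCD functional is unique.

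*Proof:* See Appendix F. ∎

Hence, at the population level, the concentration step has no spurious fixed point. Some assumption such as *(b)* is needed. For the uniform density on an interval, every subinterval of mass $\gamma$ is optimal.

## VI. Conclusion

For log-concave targets, the minimization of an admissible divergence over a Gaussian or light-tailed elliptical family has been shown to be free of spurious local minima. This covers the Jensen–Shannon divergence and the total variation. Admissibility has also been shown to characterize the bounded divergences whose sublevel sets are always connected. For regular divergences, uniqueness has been established, and the uniqueness of two high-breakdown functionals has been deduced.

These results concern population objectives and provide no rates of convergence. They do not cover heavy-tailed families such as the Student family. The uniqueness of the Gaussian closest in total variation to a normalized log-concave target is also left open.

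## Appendix A: Proof of Theorem 1

The proof has two parts. The first reduces the inequality to an interval, and the second proves it there.

**Reduction to an interval.** The following localization lemma is used [27, Corollary 2.4]. Let $g_1$ and $g_2$ be continuous on a closed ball, with $\int g_1>0$ and $\int g_2=0$ over the ball. Then, there exist points $x_0,x_1$ in the ball and an affine function $\ell\ge0$ on $[0,1]$ such that the integrals
$$\int_0^1g_i\big((1-t)x_0+tx_1\big)\,\ell(t)^{d-1}\,\mathrm dt$$
are positive for $i=1$ and zero for $i=2$.

Assume that (5) fails. The mean of $h$ with respect to $ae^{-\Phi}$ on a ball tends to zero as the radius grows. Hence, after subtracting a constant from $h$, the lemma applies on a large ball to
$$g_1=(ah^2-|\nabla h|^2)e^{-\Phi},\qquad g_2=ahe^{-\Phi}.$$
The points $x_0$ and $x_1$ are distinct, since $ah=0$ and $ah^2>0$ cannot hold at the same point.

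Parametrize the segment by arc length $x\in[0,T]$, and let $\nu=e^{-\Theta}$ with $\Theta=\Phi-(d-1)\log\ell$. The term $-(d-1)\log\ell$ is convex, and thus $\Theta$ satisfies (4) on $(0,T)$ with the same weight $a$. Moreover,
$$\int_0^Tah\nu=0,\qquad\int_0^Tah^2\nu>\int_0^T(h')^2\nu .\tag{7}$$

**The inequality on an interval.** For $x\in(0,T)$, define $x^*\in(0,T)$ by $\int_0^{x^*}\nu=\int_x^T\nu$, and let $\kappa(x)\triangleq(x-x^*)/2$. The derivative of $x^*$ is $-e^{\Theta(x^*)-\Theta(x)}$. The inequality $e^t\ge1+t$, followed by (4) at $x'=x^*$, yields
$$\kappa'=\frac{1+e^{\Theta(x^*)-\Theta(x)}}2\ge1+\frac{\Theta(x^*)-\Theta(x)}2\ge1-\Theta'\kappa+a\kappa^2 .\tag{8}$$

Let $F(x)\triangleq\int_0^xah\nu$, which vanishes at $0$ and at $T$. From (8),
$$\Big(\frac{\kappa F^2}{\nu}\Big)'=(\kappa'+\Theta'\kappa)\frac{F^2}\nu+2\kappa Fah\ \ge\ \frac{F^2}\nu+a\nu\Big(\frac{\kappa F}\nu+h\Big)^2-ah^2\nu .\tag{9}$$
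The ratio $F^2/\nu$ tends to zero at both endpoints. This is clear at an endpoint where $\nu>0$. If $\nu(0)=0$, the log-concave function $\nu$ is nondecreasing near $0$, and thus $|F(x)|\le Cx\nu(x)$ there. The endpoint $T$ is treated in the same way.

Integrating (9) gives $\int F^2/\nu\le\int ah^2\nu$. Therefore,
$$\int ah^2\nu=-\int h'F\le\Big(\int(h')^2\nu\Big)^{1/2}\Big(\int ah^2\nu\Big)^{1/2},$$
which contradicts (7). ∎

## Appendix B: Proof of Theorem 2

The problem is first approximated by smooth problems. The second derivative of the smoothed affinity is then bounded, and the three statements are deduced in the limit.

### 1) Smoothing

Each function $F\in\{V,W,\psi\}$ is the supremum of a sequence of affine functions $\ell_1,\ell_2,\ldots$. Let
$$F_k\triangleq\frac1k\log\Big(\frac1k\sum_{j\le k}e^{k\ell_j}\Big),\qquad\text{so that}\qquad\max_{j\le k}\ell_j-\frac{\log k}k\le F_k\le F .$$
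The function $F_k$ is smooth and convex, and its derivatives of every positive order are bounded. It converges to $F$ locally uniformly in the interior of the domain of $F$ [28, Theorem 10.8], and to $+\infty$ locally uniformly outside the closure of that domain. The slopes of the affine minorants imply $W_k'\ge0$ and $0\le\psi_k'\le1$.

Define
$$\Psi_k(x,u,s)\triangleq W_k(u)+s+\psi_k\big(V_k(x)-W_k(u)-s\big)+\frac1k\Big(\frac{|x|^2}2+u\Big),$$
$$\mathsf A_k(m,\Sigma)\triangleq\int\exp\big(-\Psi_k(x,u_{m,\Sigma}(x),s_\Sigma)\big)\,\mathrm dx .$$
The map $(V,U)\mapsto U+\psi_k(V-U)$ is convex and nondecreasing in each argument. Hence, $\Psi_k$ is jointly convex, and $\partial_u\Psi_k$ is positive and bounded.

Place first in the sequences the finitely many affine functions that give the bounds $V\ge c|x|-C$, $W\ge cu-C$, and $\psi\ge\alpha t-C$. Then, for all large $k$ and all $u\ge0$,
$$\Psi_k(x,u,s)\ge c(|x|+u)+(1-\alpha)s-C,\tag{10}$$
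with constants independent of $k$.

Along any convergent sequence of parameters, the integrands converge almost everywhere to $M(p,q_{m,\Sigma})$. This follows from (2) where $V$ and $W$ are finite, and from $\psi_k\ge\alpha t-C$ elsewhere. By (10) and dominated convergence, $\mathsf A_k\to\mathsf A$ locally uniformly. Also by (10), both $\mathsf A_k$ and $\mathsf A$ tend to zero as $|m|\to\infty$, uniformly in $k$ and locally uniformly in $\Sigma$.

Finally, $\Psi_k(x,u_{m,\Sigma}(x),s_\Sigma)$ is strongly convex in $(x,m)$. Marginals of log-concave functions are log-concave [29], and thus $\log\mathsf A_k$ is strongly concave in $m$. In the limit, $\mathsf A$ is log-concave in $m$.

### 2) The second derivative

Fix $k$, a geodesic (1), and a pair $(m,t)$. Let $N=Le^{-tB}$, and substitute $m+Nx$ for the variable of integration. Denote by $\Psi$ the function $\Psi_k$ in the new variable, and let
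$$\Phi(x)\triangleq\Psi(x,|x|^2/2,s_{\Sigma_t}),\qquad a(x)\triangleq\partial_u\Psi(x,|x|^2/2,s_{\Sigma_t}).$$
The convexity of $\Psi$ gives
$$\Phi(x')\ge\Phi(x)+\nabla_x\Psi\cdot(x'-x)+a(x)\frac{|x'|^2-|x|^2}2 .$$
Since $\nabla\Phi=\nabla_x\Psi+ax$, this is exactly (4).

Let $\mathbb E$ denote expectation under the density $\mu\propto e^{-\Phi}$. For smooth vector fields $z$ and $\zeta$ with bounded derivatives, let
$$\bar z\triangleq\frac{\mathbb E[az]}{\mathbb E[a]},\qquad \mathsf S(z,\zeta)\triangleq\mathbb E\langle\nabla z,\nabla\zeta\rangle-\mathbb E\big[a\,(z-\bar z)\cdot\zeta\big].$$
The form $\mathsf S$ is symmetric. By Theorem 1, applied to each coordinate, it is positive semidefinite.

**Lemma 3.** It holds that $N^\top\nabla_m\log\mathsf A_k(m,\Sigma_t)=\mathbb E[ax]$. Moreover, for every $w\in\mathbb R^d$, the function $H(\tau)\triangleq\log\mathsf A_k(m+\tau Nw,\Sigma_{t+\tau})$ satisfies
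$$-H''(0)\ge\inf_z\Big\{\mathsf S(z,z)+2\,\mathbb E[a|y|^2]-\mathbb E[a]\,|\bar y+B\bar x|^2\Big\},\tag{11}$$
where $z$ ranges over smooth compactly supported vector fields and $y\triangleq z-Bx+w$.

*Proof:* Along the path, the potential is $\Phi_\tau=\Psi(x,u_\tau,s_\tau)$, with $u_\tau=\frac12|e^{\tau B}(x-\tau w)|^2$ and $s_\tau$ affine in $\tau$. Its derivatives grow polynomially and $e^{-\Phi_\tau}$ has Gaussian decay, so differentiation under the integral is allowed. This gives the first claim.

Let dots denote derivatives at $\tau=0$. Then $-H''(0)=\mathbb E\ddot\Phi-\operatorname{Var}(\dot\Phi)$. With $v\triangleq Bx-w$,
$$\dot u=x\cdot v,\qquad\nabla\dot u=v+Bx,\qquad\ddot u=|v|^2+2\,v\cdot Bx-|Bx|^2 .\tag{12}$$

Let $\mathcal L\triangleq\Delta-\nabla\Phi\cdot\nabla$. The functions $\mathcal L\varphi$, with $\varphi$ smooth and compactly supported, are dense among the mean-zero functions in $L^2(\mu)$; see [14]. Indeed, a function $h$ orthogonal to all of them is smooth and solves $\mathcal Lh=0$. It then satisfies $\mathbb E[\chi^2|\nabla h|^2]\le4\,\mathbb E[|\nabla\chi|^2h^2]$ for every cutoff function $\chi$, and is therefore constant.

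Bochner's identity states that $\mathbb E(\mathcal L\varphi)^2=\mathbb E\big[\nabla^2\Phi[\nabla\varphi,\nabla\varphi]+|\nabla^2\varphi|^2\big]$. Together with the density above, it gives
$$\operatorname{Var}(\dot\Phi)=\sup_{z=\nabla\varphi}\mathbb E\big[2\,\nabla\dot\Phi\cdot z-\nabla^2\Phi[z,z]-|\nabla z|^2\big].$$

Consider the vectors $\xi=(0,\dot u,\dot s)$ and $\tilde z=(z,x\cdot z,0)$ in $\mathbb R^{d+2}$. By the chain rule,
$$\ddot\Phi=\nabla^2\Psi[\xi,\xi]+a\ddot u,\qquad\nabla\dot\Phi\cdot z=\nabla^2\Psi[\xi,\tilde z]+a\nabla\dot u\cdot z,\qquad\nabla^2\Phi[z,z]=\nabla^2\Psi[\tilde z,\tilde z]+a|z|^2 .$$
Hence,
$$-H''(0)=\inf_{z=\nabla\varphi}\mathbb E\Big[\nabla^2\Psi[\xi-\tilde z,\xi-\tilde z]+a\big(\ddot u-2\nabla\dot u\cdot z+|z|^2\big)+|\nabla z|^2\Big].$$
The first term is nonnegative. By (12), the factor multiplying $a$ equals $2|y|^2-|z+w|^2$. Finally,
$$\mathbb E[a|z+w|^2]=\mathbb E[a|z-\bar z|^2]+\mathbb E[a]\,|\bar y+B\bar x|^2,$$
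which yields (11). ∎

Let $g\triangleq\mathbb E[ax]$. By the Cauchy–Schwarz inequality, $\mathbb E[a]|\bar y|^2\le\mathbb E[a|y|^2]$. Hence, (11) has two consequences. In general,
$$H''(0)\le\frac{2\,|Bg|^2}{\mathbb E[a]} .\tag{13}$$
When $g=0$,
$$-H''(0)\ge\inf_z\big\{\mathsf S(z,z)+\mathbb E[a|y|^2]\big\}\ge0 .\tag{14}$$

### 3) A penalized maximum

Fix a geodesic and a point $m_0$. For $\epsilon\in[0,1]$ and $t\in[0,1]$, let
$$G^\epsilon(t)\triangleq\max_m\big\{\log\mathsf A(m,\Sigma_t)-\epsilon|m-m_0|^2\big\},$$
and define $G^\epsilon_k$ in the same way from $\mathsf A_k$. In this step, $k$ is large and the constants do not depend on $k$, $\epsilon$, or $t$.

By strong concavity and the implicit function theorem, the maximizer $m_k(t)$ in $G_k^\epsilon(t)$ is unique and smooth in $t$. Comparison with a fixed interior point of the support of $p$ shows that $\mathsf A_k(m_k(t),\Sigma_t)\ge c$. Therefore, $|m_k(t)|\le C$, and $G_k^\epsilon\to G^\epsilon$ pointwise.

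Apply Lemma 3 at $(m_k(t),t)$, with $Nw=m_k'(t)$. The optimality condition gives $g=2\epsilon N^\top(m_k(t)-m_0)$, and thus $|g|\le C\epsilon$. It also shows that $m_k''(t)$ does not contribute to the second derivative of $G_k^\epsilon$, that is,
$$(G_k^\epsilon)''(t)=H''(0)-2\epsilon|m_k'(t)|^2 .\tag{15}$$

It remains to control the denominator in (13). By (10), $\Phi(x)\ge c|x|^2-C$, while $\int e^{-\Phi}\ge c$. Let $x_\circ$ minimize $\Phi$. The bound $\int e^{-\Phi}\le e^{-\Phi(x_\circ)/2}\int e^{-\Phi/2}$ gives $\Phi(x_\circ)\le C$, and thus $|x_\circ|\le C$.

From (4) at $x'=x_\circ$, it follows that $a|x-x_\circ|^2\le2\nabla\Phi\cdot(x-x_\circ)$. Multiplying by $|x-x_\circ|^2$ and integrating by parts yields
$$\mathbb E\big[a|x-x_\circ|^4\big]\le2(d+2)\,\mathbb E|x-x_\circ|^2\le C .$$
By Hölder's inequality, $|g|\le C\,\mathbb E[a]+C\,\mathbb E[a]^{3/4}$. If $\mathbb E[a]\le1$, this implies $|g|^2/\mathbb E[a]\le C|g|^{2/3}$. Otherwise, $|g|^2/\mathbb E[a]\le|g|^2$. In both cases, (13) and (15) give $(G_k^\epsilon)''\le C\epsilon^{2/3}$. In the limit,
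$$G^\epsilon(t)\ge(1-t)G^\epsilon(0)+t\,G^\epsilon(1)-C\epsilon^{2/3}t(1-t).\tag{16}$$

### 4) Proof of the three statements

*Statement (i).* Log-concavity in $m$ was shown in the first step. Concavity along geodesics is (16) with $\epsilon=0$.

*Statement (ii).* Let $(m_0,\Sigma_0)$ be a local maximizer of $\mathsf A$ on $\mathbb R^d\times\mathcal C$, with $h_0\triangleq\log\mathsf A(m_0,\Sigma_0)$ finite. By log-concavity, $m_0$ maximizes $\mathsf A(\cdot,\Sigma_0)$.

Assume that $h_1\triangleq\log\mathsf A(m_1,\Sigma_1)>h_0$ for some $(m_1,\Sigma_1)\in\mathbb R^d\times\mathcal C$, and consider the geodesic from $\Sigma_0$ to $\Sigma_1$. Choose $\epsilon>0$ such that
$$\epsilon|m_1-m_0|^2+C\epsilon^{2/3}<h_1-h_0 .$$
Since $G^\epsilon(0)=h_0$, it follows from (16) that $G^\epsilon(t)>h_0$ for all $t\in(0,1]$. That is, there is a bounded family $m(t)$ with
$$\log\mathsf A(m(t),\Sigma_t)>h_0+\epsilon|m(t)-m_0|^2 .$$
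As $t\to0$, every limit point $m'$ of $m(t)$ satisfies $\log\mathsf A(m',\Sigma_0)\ge h_0+\epsilon|m'-m_0|^2$, which forces $m'=m_0$. Thus, points with larger affinity exist arbitrarily close to $(m_0,\Sigma_0)$, a contradiction.

*Statement (iii).* Each sublevel set has the form $\{\mathsf A\ge\delta'\}$ within $\mathbb R^d\times\mathcal C$. If $\delta'\le0$, it is the whole set. Otherwise, it is compact by Lemma 2. By *(i)*, its sections at fixed $\Sigma$ are convex, and its projection onto $\mathcal C$ contains the geodesic between any two of its points. A compact set with a connected projection and connected sections is connected. ∎

## Appendix C: Proof of Theorem 3

A minimizer exists by Lemma 2. The proof shows in turn that the optimal location is unique for each $\Sigma$, that the optimal $\Sigma$ is unique, and that stationary points are optimal.

### 1) The location

Fix $\Sigma$, write $u_m$ for $u_{m,\Sigma}$, and let $\Psi(x,u)\triangleq-\log M(p(x),e^{-W(u)-s_\Sigma})$. This function is convex. Where it is finite, it is strictly increasing in $u\ge0$ and in the value $V(x)$.

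Assume that $m-e$ and $m+e$ both maximize $\mathsf A(\cdot,\Sigma)$, with $e\ne0$. Let $F_-$, $F$, and $F_+$ be the integrands at $m-e$, $m$, and $m+e$. They have equal positive integrals, and $F(\frac{x+x'}2)^2\ge F_-(x)F_+(x')$ for all $x$ and $x'$. Under these conditions, the equality case of the Prékopa–Leindler inequality [30] provides a vector $b$ such that $F_-(x-b)=F(x)=F_+(x+b)$ almost everywhere. Hence, for almost every $x$ with $F(x)>0$,
$$\Psi\big(x\pm b,\,u_m(x\pm(b-e))\big)=\Psi(x,u_m(x)).$$
Averaging over the two signs and using convexity gives
$$\Psi\big(x,\,u_m(x)+\tfrac12(b-e)^\top\Sigma^{-1}(b-e)\big)\le\Psi(x,u_m(x)).$$
Thus $b=e$, and consequently $V(x\pm e)=V(x)$.

The convex function $V$ is then constant on $[x-e,x+e]$, which contradicts *(b)*. Under *(a)*, the identity holds for almost every $x$ with $p(x)>0$. Then $p(x+e)\ge p(x)$ almost everywhere, and since both sides have the same integral, $p$ is periodic. This contradicts $0<\int p<+\infty$.

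### 2) The scatter matrix

Assume that two minimizers have $\Sigma_0\ne\Sigma_1$. By Theorem 2, $G^0$ is constant along the geodesic between them, for which $B\ne0$. Hence, $G_k^0(0)-2G^0_k(\frac12)+G^0_k(1)\to0$, and there exist $t_k\in[0,1]$ with $(G_k^0)''(t_k)\to0$.

Pass to a subsequence along which $t_k$ and $m_k(t_k)$ converge. Use the variables of Lemma 3 at these points, where $g=0$, and mark the corresponding objects by the index $k$. From (14) and (15), there exist fields $z_k$, with $y_k=z_k-Bx+w_k$, such that
$$\mathsf S_k(z_k,z_k)\to0,\qquad\mathbb E_k[a_k|y_k|^2]\to0 .\tag{17}$$

In the limiting variables, let $\mathcal D\triangleq\{|x|^2/2<u_{\max}\}$, and let $\Omega$ be the intersection of $\mathcal D$ with the interior of the domain of $V$. The first step of Appendix B, together with the convergence of derivatives of convex functions [28, Theorem 25.7], gives the following facts.

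- The densities $\mu_k$ converge, almost everywhere and in $L^1$, to a density $\mu\propto M(p,q)$ that is concentrated on $\Omega$.
- On compact subsets of $\mathcal D$, the weights $a_k$ are uniformly bounded.
- On compact subsets of $\Omega\setminus\{0\}$, the gradients $\nabla\mu_k$ are uniformly bounded, $\mu_k\to\mu>0$ uniformly, and $a_k\to a\triangleq(1-\psi')W'>0$ uniformly.

Fix a smooth vector field $\zeta$ with compact support in $\mathcal D$. Since $\mathsf S_k$ is positive semidefinite and $\mathsf S_k(\zeta,\zeta)\le C$, it follows from (17) that $\mathsf S_k(z_k,\zeta)\to0$. Since $\bar x=0$,
$$\mathsf S_k(z_k,\zeta)=\mathbb E_k\big[\langle B,\nabla\zeta\rangle-a_kBx\cdot\zeta\big]+\mathbb E_k\langle\nabla y_k,\nabla\zeta\rangle-\mathbb E_k\big[a_k(y_k-\bar y_k)\cdot\zeta\big].\tag{18}$$
The last term tends to zero by (17).

The middle term in (18) also tends to zero. To see this, note that Theorem 1 gives $\mathbb E_k[a_k|Bx|^2]\le|B|^2$. Therefore,
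$$\mathbb E_k|\nabla z_k|^2=\mathsf S_k(z_k,z_k)+\mathbb E_k\big[a_k|Bx+y_k-\bar y_k|^2\big]$$
is bounded, and so is $\mathbb E_k|\nabla y_k|^2$. Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $\Omega\setminus\{0\}$. By (17), $y_k\to0$ in $L^2$ on this support. Integration by parts then gives $\mathbb E_k[\chi\langle\nabla y_k,\nabla\zeta\rangle]\to0$. The remainder is at most $C(\mathbb E_k(1-\chi)^2)^{1/2}$, whose limit is arbitrarily small for a suitable $\chi$.

Hence, the first term in (18) tends to zero. Take $\zeta$ parallel to an eigenvector $e$ of $B$ with nonzero eigenvalue. In the limit,
$$\partial_e\mu=-a\,(e\cdot x)\,\mu\quad\text{in the sense of distributions on }\mathcal D,\tag{19}$$
where the right-hand side is zero outside $\Omega$.

On $\Omega$, the density $\mu$ is locally Lipschitz, and $\partial_e\mu=-(\psi'\,\partial_eV+a\,e\cdot x)\mu$ almost everywhere. Since $\psi'>0$, it follows from (19) that $V$ is constant on every segment of $\Omega$ parallel to $e$. This contradicts *(b)*.

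Under *(a)*, $\mathcal D=\mathbb R^d$. By (19), $\mu$ has a continuous version on almost every line parallel to $e$. On a line that meets $\Omega$, the function $V$ is constant inside $\Omega$. Thus, $\mu$ would jump from a positive value to zero at any finite endpoint of the intersection. Hence, almost every such line lies entirely in $\Omega$, and $\int p=+\infty$, a contradiction.

### 3) Stationary points

Let $(m_0,\Sigma_0)$ be stationary, consider a geodesic to a point of $\mathcal C$, and let $m(t)$ maximize $\mathsf A(\cdot,\Sigma_t)$. By log-concavity and the first step, $m(0)=m_0$. By boundedness and uniqueness, $m(t)\to m_0$ as $t\to0$. The concavity of $G^0$ yields
$$G^0(1)-G^0(0)\le\frac{G^0(t)-G^0(0)}t\le\frac{\log\mathsf A(m(t),\Sigma_t)-\log\mathsf A(m(t),\Sigma_0)}t .$$
As $t\to0$, the right-hand side tends to the derivative of $\log\mathsf A(m_0,\Sigma_t)$ at zero, which is nonpositive. Thus, $(m_0,\Sigma_0)$ is a global maximizer of $\mathsf A$. ∎

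## Appendix D: Proof of Theorem 4

By Theorem 2, *(i)* implies *(ii)*. The converse uses the following lemma.

**Lemma 4.** Let $F:\mathcal S\to\mathbb R$ be concave along geodesics and invariant under congruence by signed permutation matrices. Then $F(\Sigma)\le F((\det\Sigma)^{1/d}I)$.

*Proof:* Let $J$ change the sign of one coordinate, and replace $\Sigma$ by the midpoint of the geodesic from $\Sigma$ to $J\Sigma J$. This preserves the determinant and does not decrease $F$. The result is invariant under $J$, and it keeps any invariance under the other sign changes. After $d$ such steps, the matrix is diagonal. On diagonal matrices, $F$ is a symmetric concave function of the logarithms of the entries, and Jensen's inequality applies. ∎

Assume that $\psi$ is not convex. Then, there exist $t_1<t_0<t_2$ such that $\psi(t_0)$ lies strictly above the chord between $t_1$ and $t_2$. Let $\beta$ be the slope of this chord. Since $\psi$ is nondecreasing and $1$-Lipschitz, a slope equal to $0$ or $1$ would make $\psi$ affine on $[t_1,t_2]$. Hence, $\beta\in(0,1)$ and
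$$\beta t_0-\psi(t_0)<\beta t_1-\psi(t_1)=\beta t_2-\psi(t_2).\tag{20}$$

Let $\mathcal K=[-1,1]^d$, and consider the uniform densities on ellipsoids. Let $\Gamma_d(\tau)$ be the logarithm of the largest volume of $\mathcal K\cap\mathcal E$ among ellipsoids $\mathcal E$ of volume $e^\tau$.

For the target $\mathbf 1_{\mathcal K}$ and $M(p,q)=\sqrt{pq}$, the affinity is $\operatorname{vol}(\mathcal K\cap\mathcal E)e^{-\tau/2}$. It is even and log-concave in $m$, and thus largest at $m=0$. Theorem 2 and Lemma 4 then show that $\Gamma_d$ is concave and is attained by centered balls.

Let $\tau_d(\sigma)$ be the logarithm of the volume of the ball of radius $\sqrt d\,e^\sigma$. It is affine in $\sigma$ with slope $d$. Let $\rho=e^{2\sigma}\in(0,\frac13)$, and let $X_1,X_2,\ldots$ be independent and uniform on $[-1,1]$. By Cramér's theorem [31],
$$\frac{\Gamma_d(\tau_d(\sigma))}d-\log2=\frac1d\log\mathbb P\Big(\sum_{i\le d}X_i^2\le d\rho\Big)\longrightarrow\min_{\lambda>0}\Big\{\lambda\rho+\log\mathbb E\,e^{-\lambda X_1^2}\Big\}.$$
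The minimizing $\lambda$ is determined by $\rho=\mathbb E[X_1^2e^{-\lambda X_1^2}]/\mathbb E[e^{-\lambda X_1^2}]$, which defines a diffeomorphism from $(0,+\infty)$ to $(0,\frac13)$. The derivative of the limit with respect to $\sigma$ is
$$2\lambda\rho=\mathbb E\big[Y^2\mid Y^2\le2\lambda\big],$$
where $Y$ is standard normal. This derivative takes every value in $(0,1)$.

Fix $\sigma$ such that the derivative equals $1-\beta$, and write $\tau_d=\tau_d(\sigma)$. Difference quotients of concave functions are monotone. Hence, for every fixed $t$, as $d\to\infty$,
$$\Gamma_d(\tau_d-t)-\Gamma_d(\tau_d)\to-(1-\beta)t .$$

Now take the target $p=e^{-\tau_d}\mathbf 1_{\mathcal K}$ and the given divergence. By (2), the largest value of $\log\mathsf A$ among ellipsoids of volume $e^{\tau_d-t}$ is
$$\Gamma_d(\tau_d-t)-(\tau_d-t)-\psi(t)=\Gamma_d(\tau_d)-\tau_d+\beta t-\psi(t)+o(1).$$
By (20), for large $d$, some superlevel set of $\mathsf A$ contains ellipsoids with $t=t_1$ and with $t=t_2$, but none with $t=t_0$. The volume is continuous in $\Sigma$, and thus this set is not connected. ∎

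## Appendix E: Proof of Theorem 5

For $i\in\{1,2\}$, let $\mathsf A_i\triangleq\int p^{\alpha_i}q_{m,\Sigma}^{1-\alpha_i}$, with $\alpha_i=i/3$. At $m=0$ and $\Sigma=\sigma^2I$, it holds that $\mathsf A_i=b_i(\sigma)^d$, where
$$b_i(\sigma)\propto\sigma^{-(1-\alpha_i)}\int_{-1}^1\exp\Big(-\frac{(1-\alpha_i)x^2}{2\sigma^2}\Big)\mathrm dx .$$
Each $b_i$ tends to zero as $\sigma\to0$ and as $\sigma\to+\infty$. At a maximizer, $\sigma^2$ equals the second moment of the density on $[-1,1]$ proportional to the integrand. For fixed $\sigma$, this moment is strictly increasing in $\alpha_i$. Hence, $b_1$ and $b_2$ have no common maximizer, and
$$\eta\triangleq\frac{\max b_1b_2}{\max b_1\cdot\max b_2}<1 .$$

Both $\mathsf A_1$ and $\mathsf A_2$ are even and log-concave in $m$, and thus largest at $m=0$. By Theorem 2, Lemma 4 applies to $\log\mathsf A_1^\star$, to $\log\mathsf A_2^\star$, and to their sum. Consequently, the functions $R_i\triangleq\mathsf A_i/\max\mathsf A_i$ satisfy $R_1R_2\le\eta^d$ everywhere.

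Let $d$ be such that $\eta^{d/2}<\frac13$. Choose $c_1=1/\max\mathsf A_1$ and $c_2=2/\max\mathsf A_2$, so that the affinity of $f$ is $R_1+2R_2$.

By Lemma 2, this affinity attains its maximum over the closed set $\{R_1\ge R_2\}$. This maximum is at least $1$, since the set contains the maximizer of $R_1$, and it is at most $1+2\eta^{d/2}<2$. On $\{R_1=R_2\}$, the affinity is at most $3\eta^{d/2}<1$. Thus, the maximum is attained in the open set $\{R_1>R_2\}$ and is a local maximum. It is not global, since the affinity is at least $2$ at the maximizer of $R_2$. ∎

## Appendix F: Proof of Corollary 3

For $j\in\{1,3\}$ and $r>0$, let
$$\mathsf J_j(m,\Sigma)\triangleq\int(r-u_{m,\Sigma})_+^j\,p .$$
This function is continuously differentiable, since the boundary of an ellipsoid has measure zero.

Let $\mathcal C$ be a set of matrices with fixed determinant. On $\mathbb R^d\times\mathcal C$, the function $\mathsf J_j$ is a constant multiple of the affinity for the Hellinger divergence of order $\frac12$, the target $p^2$, and the family with $e^{-W(u)}\propto(r-u)_+^{2j}$. By Theorem 3, $\mathsf J_j$ has a unique maximizer on $\mathbb R^d\times\mathcal C$, and this maximizer is its only stationary point.

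*The S-functional.* Two distinct solutions would have the same determinant. One of them would not maximize $\mathsf J_3$ at that determinant, and thus the maximizer would satisfy (6) strictly. By continuity, its scatter matrix could be shrunk without violating (6). This contradicts the minimality of the determinant.

*The MCD functional.* Let $\chi$ be self-consistent with threshold $r$, and let $\mathcal C=\{\Sigma:\det\Sigma=\det\Sigma_\chi\}$. At $(m_\chi,\Sigma_\chi)$, the gradient of $\mathsf J_1$ in $m$ is
$$\Sigma_\chi^{-1}\int\chi\,(x-m_\chi)\,p=0 .$$
The derivative along a geodesic (1) that starts at $\Sigma_\chi$ is $-\gamma\operatorname{tr}B$, which vanishes for geodesics in $\mathcal C$. Moreover, $\mathsf J_1(m_\chi,\Sigma_\chi)=\gamma(r-d/2)>0$. Hence, $(m_\chi,\Sigma_\chi)$ is stationary, and it is the unique maximizer of $\mathsf J_1$ on $\mathbb R^d\times\mathcal C$.

Let $\chi'$ be any trimming with $\det\Sigma_{\chi'}\le\det\Sigma_\chi$, and choose $\lambda\ge1$ such that $\lambda\Sigma_{\chi'}\in\mathcal C$. Then,
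$$\mathsf J_1(m_{\chi'},\lambda\Sigma_{\chi'})\ge\int\chi'\big(r-u_{m_{\chi'},\lambda\Sigma_{\chi'}}\big)p=\gamma\Big(r-\frac d{2\lambda}\Big)\ge\mathsf J_1(m_\chi,\Sigma_\chi).$$
It follows that $\lambda=1$ and $(m_{\chi'},\Sigma_{\chi'})=(m_\chi,\Sigma_\chi)$.

Given two self-consistent trimmings, this argument applies with $\chi$ equal to the one with the larger determinant. Thus, their means and covariances coincide. ∎
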